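\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathrm{H}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bD}{\mathbf{\Delta}}
\newcommand{\bS}{\mathbf{S}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Limits of Exactness for the Rank-Two Structured Singular Value\\
with Repeated Complex Full-Block Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note examines how much of the exact rank-one solution for the structured singular value (SSV) survives at rank two.
For every complex matrix of rank two and every repeated complex full-block structure, we prove that the $D$-scale upper bound is at most three times the SSV, whatever the number, sizes and multiplicities of the blocks.
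The same inequality holds for every complex linear uncertainty structure if the $D$-scale bound is replaced by the lifted SSV, which equals it on block structures.
In that generality the constant $3$ is optimal.
For a single $2\times2$ block repeated at least four times, the optimal constant is $2$.
The optimal constant over all block structures therefore lies in $[2,3]$; we do not determine it.
The main tool is a normal form for tuples of $2\times 2$ matrices.
We also construct an affine family of rank-two matrices, with a two-block structure, on which the SSV is convex but has no semidefinite representation of any size.
A classical example shows that at rank three no finite constant exists.
\end{abstract}

\section{Introduction}

This paper concerns the structured singular value (SSV) $\mu$ of a low-rank complex matrix.
Rank-one problems with repeated scalars and non-repeated full-blocks were solved in \cite{chen,young}, and the standard convex upper bound is exact for them.
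Mushtaq, Seiler and Hemati \cite{msh} found an explicit rank-one solution for repeated complex full-blocks, a structure that arises in the input-output analysis of fluid flows \cite{liu,mbsh}.
They proposed carrying their arguments to higher rank.
We ask how far this can go.

Several obstructions are known.
The convex $D$-scale bound $\bar\mu$ can exceed $\mu$ at rank two \cite{doyle,packard}, and the ratio $\bar\mu/\mu$ is unbounded if the size and rank of the matrix are unrestricted \cite{treil}.
On the other hand, $\bar\mu$ equals a lifted SSV $\hat\mu$, in which the uncertain parameters are replaced by matrices \cite{bfkt,bgh}.
Smith's theorem \cite{smith} bounds the effect of such a lifting on a \emph{norm} by a factor equal to the rank.
The SSV, however, is a \emph{spectral radius}, for which the corresponding statement is false at rank three.
Related spectral radii of operator tuples are studied in \cite{shalit,scherer}, and the SSV for general linear structures in \cite{pal}.
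We know of no earlier bound on $\bar\mu/\mu$ at rank two that is independent of the structure.

Our main result, Theorem~\ref{thm:three}, states that $\hat\mu\le3\mu$ for all rank-two matrices and all complex linear structures, and that $3$ cannot be lowered.
In particular, $\bar\mu\le 3\mu$ at rank two for all the structures in \cite{msh}.
The proof rests on the fact that a real orthogonal recombination makes any tuple of $2\times2$ matrices normal, up to a limit of simultaneous similarities.
Theorem~\ref{thm:two} gives the optimal constant $2$ for one $2\times 2$ block repeated at least four times.
The structures that approach $3$ are not block structures, so our results leave the best constant for the whole class of \cite{msh} between $2$ and $3$.

One might hope that a larger semidefinite program restores exactness.
Theorem~\ref{thm:sdp} excludes this for programs whose data are affine in the matrix, by a reduction to a theorem of Fawzi \cite{fawzi}.
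Section~\ref{sec:results} treats the flow structure, repeated scalars and rank three.

\section{Background: Structured Singular Value and Upper Bounds}

Let $\|\cdot\|$ denote the induced 2-norm, $\|\cdot\|_F$ the Frobenius norm and $\rho(\cdot)$ the spectral radius.
The standard basis vectors are $e_a$, and $E_{ab}=e_ae_b^\T$.
For $M\in\C^{m\times m}$ and a complex linear subspace $\bS\subset\C^{m\times m}$, the SSV is
\begin{equation}
\mu_\bS(M)=\big(\min\{\|\Delta\|:\Delta\in\bS,\ \det(I_m-M\Delta)=0\}\big)^{-1},
\end{equation}
with $\mu_\bS(M)=0$ if there is no such $\Delta$.
The repeated complex full-block structures are\footnote{Rectangular blocks can be made square by padding $M$ with zeros. This changes neither the rank, nor the SSV, nor the $D$-scale bound.}
\begin{equation}\label{eq:blocks}
\bD=\{\diag(I_{r_1}\otimes\Delta_1,\dots,I_{r_n}\otimes\Delta_n):\Delta_i\in\C^{k_i\times k_i}\}.
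\end{equation}
We write $\mu$ for $\mu_\bD$.
The $D$-scale bound \cite{packard,mbsh} is
\begin{equation}
\bar\mu(M)=\inf_{D\in\mathbf D}\|DMD^{-1}\|,\qquad
\mathbf D=\{\diag(D_i\otimes I_{k_i}):D_i\in\C^{r_i\times r_i}\text{ invertible}\}.
\end{equation}
Let $Z_i$ be the sum of the $r_i$ diagonal $k_i\times k_i$ sub-blocks of $M$ that correspond to $\Delta_i$.
The solution in \cite{msh} is a sum of singular values:
\begin{equation}\label{eq:rankone}
\mu(M)=\sum_{i=1}^n\sum_{j=1}^{k_i}\sigma_j(Z_i)\qquad\text{if }\operatorname{rank}M=1.
\end{equation}

For a general subspace $\bS$, let $\bS_d=\C^{d\times d}\otimes\bS$ be the set of $d\times d$ block matrices with all blocks in $\bS$.
Call $W\in\bS_d$ \emph{destabilizing} if $I-(I_d\otimes M)W$ is singular.
The lifted SSV is
\begin{equation}
\hat\mu_\bS(M)=\sup_{d\ge1}\mu_{\bS_d}(I_d\otimes M).
\end{equation}
It satisfies $\mu_\bS(M)\le\hat\mu_\bS(M)\le\|M\|$.

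If $\operatorname{rank}M\le q$, write $M=UV^\h$ with $U,V\in\C^{m\times q}$ and define
\begin{equation}
\Phi(\Delta)=V^\h\Delta U\in\C^{q\times q},\qquad
\Phi_d(W)=(I_d\otimes V)^\h W(I_d\otimes U).
\end{equation}
Thus $\Phi_d(Y\otimes\Delta)=Y\otimes\Phi(\Delta)$.
Since $\det(I-AB)=\det(I-BA)$, a matrix $W$ is destabilizing exactly when $1$ is an eigenvalue of $\Phi_d(W)$.
In particular,
\begin{equation}\label{eq:rho}
\mu_\bS(M)=\max\{\rho(\Phi(\Delta)):\Delta\in\bS,\ \|\Delta\|\le1\}.
\end{equation}

\section{Rank-Two Matrices (Main Result)}

We begin with two known facts and include their proofs in the form needed here.
The first is the lifting theorem \cite{bfkt,bgh}.

Partition $x\in\C^d\otimes\C^m$ into vectors $x_{a,i,j}\in\C^{k_i}$, where $a\le d$, $i\le n$ and $j\le r_i$.
Let $L_i(x)\in\C^{dk_i\times r_i}$ be the matrix whose $j$th column stacks $x_{1,i,j},\dots,x_{d,i,j}$.
After a permutation of coordinates, $\bD_d$ consists of the matrices $W=\diag(I_{r_i}\otimes K_i)$ with arbitrary $K_i\in\C^{dk_i\times dk_i}$.
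In this notation,
\begin{equation}\label{eq:reshape}
L_i(Wx)=K_iL_i(x),\qquad \|W\|=\max_i\|K_i\|.
\end{equation}

\begin{lemma}\label{lem:lift}
For every structure \eqref{eq:blocks} and every $M$, we have $\hat\mu_\bD(M)=\bar\mu(M)$.
\end{lemma}
\begin{proof}
Each $W\in\bD_d$ commutes with $I_d\otimes D$ for $D\in\mathbf D$.
If $W$ is destabilizing, then $1\le\|DMD^{-1}\|\,\|W\|$.
Hence $\hat\mu_\bD\le\bar\mu$.

For the converse, assume $\gamma=\bar\mu(M)>0$.
The convex cone
\[
\{M^\h XM-\gamma^2X:X\in\mathbf D,\ X\succ0\}
\]
contains no negative definite matrix, since otherwise $D=X^{1/2}$ would give $\|DMD^{-1}\|<\gamma$.
Separating it from the open cone of negative definite matrices gives a nonzero $R\succeq0$ such that
\[
\Tr[R(M^\h XM-\gamma^2X)]\ge0
\]
for all these $X$, and hence for their limits.
Write $R=\sum_{a=1}^dx_ax_a^\h$, stack the $x_a$ into $x\neq0$, and put $y=(I_d\otimes M)x$.
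Given $c\in\C^{r_i}$, choose $X$ equal to $(\bar cc^\T)\otimes I_{k_i}$ in block $i$ and zero elsewhere.
This yields $\|L_i(y)c\|\ge\gamma\|L_i(x)c\|$.

The map $L_i(y)c\mapsto L_i(x)c$ is therefore well defined.
Extending it by zero on the orthogonal complement gives a matrix $K_i$ with $\|K_i\|\le1/\gamma$.
By \eqref{eq:reshape}, the corresponding $W$ satisfies $Wy=x$.
Thus $y\ne0$ and $(I_d\otimes M)Wy=y$, which proves $\hat\mu_\bD\ge\gamma$.
\end{proof}

The second fact follows from Smith's compression argument \cite{smith}.

\begin{lemma}\label{lem:compress}
If $\operatorname{rank}M\le q$, then $\hat\mu_\bS(M)=\mu_{\bS_q}(I_q\otimes M)$ for every subspace $\bS$.
\end{lemma}
\begin{proof}
Let $W\in\bS_d$ be destabilizing.
It suffices to find a destabilizing element of $\bS_q$ with no larger norm.
If $d\le q$, pad $W$ with zeros.
Otherwise, let $\Phi_d(W)\xi=\xi$ with $0\ne\xi\in\C^d\otimes\C^q$.
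There is an isometry $\Theta\in\C^{d\times q}$ such that $\xi=(\Theta\otimes I_q)\xi'$ for some $\xi'$.
Then $W'=(\Theta\otimes I_m)^\h W(\Theta\otimes I_m)$ belongs to $\bS_q$, has norm at most $\|W\|$, and satisfies $\Phi_q(W')\xi'=\xi'$.
\end{proof}

For $q=1$, these lemmas show that $\bar\mu$ coincides with \eqref{eq:rankone}.
For $q=2$, we use the Pauli matrices
\[
P_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad
P_2=\begin{bmatrix}0&-\ii\\ \ii&0\end{bmatrix},\qquad
P_3=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.
\]
For $z\in\C^3$, put $P(z)=\sum_lz_lP_l$, so that $P(z)^2=(z^\T z)I_2$.

Given a real orthogonal matrix $O\in\R^{p\times p}$ and a $p$-tuple of matrices $(A_j)$, we write $A_j'=\sum_lO_{jl}A_l$.
Any two $p$-tuples satisfy
\begin{equation}\label{eq:rotate}
\sum_jY_j\otimes A_j=\sum_jY_j'\otimes A_j'.
\end{equation}
The next lemma is the key step.
Its proof starts from the norm minimization of Kempf and Ness \cite{kempf}.
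It is close in spirit to Strang's symmetrization of strongly hyperbolic $2\times2$ systems \cite{strang}, but it needs no assumption on the spectra.

\begin{lemma}\label{lem:normal}
Let $A_1,\dots,A_p\in\C^{2\times2}$.
There are a real orthogonal $O$ and normal matrices $N_1,\dots,N_p$ such that $(N_j)$ is a limit of tuples $(SA_j'S^{-1})$ with $S$ invertible.
Consequently, $N_j$ has the same eigenvalues as $A'_j$, and $\sum_jY_j\otimes N_j$ has the same eigenvalues as $\sum_jY_j\otimes A_j'$ for all square $Y_j$ of a common size.
\end{lemma}
\begin{proof}
Let $(F_j)$ minimize $\sum_j\|F_j\|_F^2$ over the closure of the set of tuples $(SA_jS^{-1})$.
This closure is invariant under simultaneous similarity.
Hence, for every Hermitian $H$,
\[
0=\frac{d}{dt}\Big|_{t=0}\sum_j\|e^{tH}F_je^{-tH}\|_F^2
=2\Tr\Big(H\sum_j[F_j,F_j^\h]\Big),
\]
where $[\cdot,\cdot]$ is the commutator.
It follows that $\sum_j[F_j,F_j^\h]=0$.

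Expand $F_j=b_jI_2+\sum_{l=1}^3T_{jl}P_l$ with $T\in\C^{p\times3}$, and put $G=T^\h T$.
Then
\[
0=\sum_j[F_j,F_j^\h]=\sum_{l<s}(G_{sl}-G_{ls})[P_l,P_s].
\]
The three commutators on the right are linearly independent, so the Hermitian matrix $G$ is symmetric and hence real.
It is positive semidefinite of rank at most $p$, so $G=R^\T R$ for some $R\in\R^{p\times3}$.
As $T$ and $R$ have the same Gram matrix, $T=CR$ for a unitary $C\in\C^{p\times p}$.

The matrix $Q=CC^\T$ is symmetric and unitary, and $Q\bar T=T$.
Since $Q\bar Q=I$, the real and imaginary parts of $Q$ are commuting real symmetric matrices.
Thus $OQO^\T=\diag(e^{2\ii\theta_j})$ for a real orthogonal $O$ and real $\theta_j$.
Therefore
\[
OT=\diag(e^{2\ii\theta_j})\,\overline{OT},
\]
which says that row $j$ of $OT$ equals $e^{\ii\theta_j}t_j^\T$ for some $t_j\in\R^3$.
Now set
\[
N_j=F_j'=b_j'I_2+e^{\ii\theta_j}P(t_j).
\]
This matrix is normal because $P(t_j)$ is Hermitian.
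Recombination by $O$ commutes with similarities and limits, so $(N_j)$ is a limit of the required kind.
The last assertion follows from continuity of the characteristic polynomial.
\end{proof}

We can now compare the SSV with its upper bound.

\begin{theorem}\label{thm:three}
Let $M\in\C^{m\times m}$ have rank at most two.
For every complex linear subspace $\bS$,
\begin{equation}\label{eq:three}
\mu_\bS(M)\le\hat\mu_\bS(M)\le3\,\mu_\bS(M).
\end{equation}
In particular, $\bar\mu(M)\le3\mu(M)$ for every structure \eqref{eq:blocks}.
No constant smaller than $3$ makes \eqref{eq:three} valid for all $m$, all rank-two $M$ and all subspaces $\bS$.
This remains so if $\bS$ is restricted to three-dimensional spaces of diagonal matrices.
\end{theorem}
\begin{proof}
We prove $(i)$ the upper bound and $(ii)$ its optimality.
The statement about $\bar\mu$ then follows from Lemma~\ref{lem:lift}.

\smallskip
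$(i)$ By Lemma~\ref{lem:compress}, it suffices to start from a destabilizing $W\in\bS_2$ and construct a destabilizing $\Delta\in\bS$ with $\|\Delta\|\le3\|W\|$.
Expand
\[
W=I_2\otimes W_0+\sum_{j=1}^3P_j\otimes W_j,\qquad W_0,\dots,W_3\in\bS.
\]
The matrix $W_0$ is the average of the two diagonal blocks of $W$, so $\|W_0\|\le\|W\|$.
If $B=I_2-\Phi(W_0)$ is singular, take $\Delta=W_0$.
Otherwise put $A_j=B^{-1}\Phi(W_j)$ for $j=1,2,3$.
Then
\[
I_4-\Phi_2(W)=(I_2\otimes B)\Big(I_4-\sum_{j=1}^3P_j\otimes A_j\Big),
\]
so $1$ is an eigenvalue of $\sum_jP_j\otimes A_j$.

Apply Lemma~\ref{lem:normal} to $(A_1,A_2,A_3)$.
By \eqref{eq:rotate}, the matrix $\sum_jP_j'\otimes N_j$ has a unit eigenvector $\xi$ with eigenvalue $1$.
The $P_j'$ are anticommuting Hermitian matrices, each with eigenvalues $1$ and $-1$.
Taking real parts gives
\[
1=\xi^\h\Big(\sum_{j=1}^3P_j'\otimes\frac{N_j+N_j^\h}{2}\Big)\xi
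\le\sum_{j=1}^3\Big\|\frac{N_j+N_j^\h}{2}\Big\|.
\]
The eigenvalues of the Hermitian part of a normal matrix are the real parts of its eigenvalues.
Hence some $N_j$, and therefore $A_j'$, has an eigenvalue $\lambda$ with $|\re\lambda|\ge1/3$.
Fix this $j$ and define
\begin{equation}\label{eq:delta}
\zeta=1/\lambda,\qquad \Delta=W_0+\zeta W_j'\in\bS.
\end{equation}
Then $I_2-\Phi(\Delta)=B(I_2-\zeta A_j')$ is singular, so $\Delta$ is destabilizing.

To bound its norm, take unit vectors $\psi_\pm$ with $P_j'\psi_\pm=\pm\psi_\pm$.
Anticommutation gives $\psi_\pm^\h P_l'\psi_\pm=0$ for $l\ne j$.
Thus, by \eqref{eq:rotate},
\[
W_0\pm W_j'=(\psi_\pm\otimes I_m)^\h W(\psi_\pm\otimes I_m),
\]
and both matrices have norm at most $\|W\|$.
It follows that
\[
\|\Delta\|=\Big\|\frac{1+\zeta}2(W_0+W_j')+\frac{1-\zeta}2(W_0-W_j')\Big\|
\le\frac{|1+\zeta|+|1-\zeta|}{2}\,\|W\|.
\]
If $\re\lambda\ge1/3$, then
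\[
\Big|\zeta-\frac32\Big|^2=\frac{1-3\re\lambda}{|\lambda|^2}+\frac94\le\frac94,
\]
so $|1+\zeta|\le4$ and $|1-\zeta|\le2$.
If $\re\lambda\le-1/3$, these two estimates are exchanged.
In both cases $\|\Delta\|\le3\|W\|$.

\smallskip
$(ii)$ Let $0<\varepsilon<1$.
Choose finitely many unit vectors in $\R^3$ such that every unit vector has inner product at least $1-\varepsilon$ with one of them.
Complete each to an orthonormal basis, and list the vectors of all these bases as $x_1,\dots,x_n$.
Then $\frac1n\sum_ix_ix_i^\T=\frac13I_3$.
Define $M=UV^\h$ and $\bS=\{\Delta(z):z\in\C^3\}$ by
\begin{equation}\label{eq:sphere}
U=\frac1{\sqrt n}\begin{bmatrix}I_2\\ \vdots\\ I_2\end{bmatrix},\qquad
V=\frac1{\sqrt n}\begin{bmatrix}P(x_1)\\ \vdots\\ P(x_n)\end{bmatrix},\qquad
\Delta(z)=\diag\big((x_1^\T z)I_2,\dots,(x_n^\T z)I_2\big).
\end{equation}
Both $U$ and $V$ are isometries, so $M$ has rank two and norm one.
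Moreover,
\[
\Phi(\Delta(z))=\frac1n\sum_i(x_i^\T z)P(x_i)=\frac13P(z).
\]
The matrix $W=-\sum_lP_l\otimes\Delta(e_l)\in\bS_2$ is unitary, because a permutation of coordinates turns it into $\diag(-P(x_i)\otimes I_2)$.
Its image $\Phi_2(W)=-\frac13\sum_lP_l\otimes P_l$ fixes $e_1\otimes e_2-e_2\otimes e_1$.
Hence $\hat\mu_\bS(M)=1$.

Next, let $z\in\C^3$.
Multiplying $z$ by a unimodular scalar, we may assume that $z^\T z\ge0$.
Then $z^\T z=\|\re z\|^2-\|\operatorname{Im}z\|^2$, and
\[
\rho\big(\Phi(\Delta(z))\big)=\frac{\sqrt{z^\T z}}3\le\frac{\|\re z\|}3
\le\frac{\max_i|x_i^\T z|}{3(1-\varepsilon)}=\frac{\|\Delta(z)\|}{3(1-\varepsilon)}.
\]
By \eqref{eq:rho}, $\mu_\bS(M)\le1/(3(1-\varepsilon))$.
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{remark}\label{rem:span}
The perturbation \eqref{eq:delta} is a linear combination of the blocks of $W$.
No argument that outputs such a combination for an arbitrary optimal $W$ can improve the constant $3$, even for the structures \eqref{eq:blocks}.
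Indeed, the matrix $W$ in part $(ii)$ is also optimal for $\bD=\{\diag(\delta_iI_2)\}$, since $\|M\|=1$, and its blocks span $\bS$.
\end{remark}

For a single repeated $2\times2$ block, Lemma~\ref{lem:normal} can be applied to a basis of the structure itself.
This gives the exact constant.

\begin{theorem}\label{thm:two}
Let $\bD=\{I_r\otimes\Delta_1:\Delta_1\in\C^{2\times2}\}$.
Every $M$ of rank at most two satisfies $\bar\mu(M)\le2\mu(M)$.
If $r\ge4$, there is a rank-two $M$ with $\mu(M)=1$ and $\bar\mu(M)=2$.
\end{theorem}
\begin{proof}
$(i)$ \emph{Upper bound.}
Put $J_l=\ii P_l$ for $l\le3$, and $J_4=I_2$.
For every real orthogonal $O\in\R^{4\times4}$, the matrices $J_l'$ are unitary and
\begin{equation}\label{eq:quat}
\Tr(J_l'^{\,\h}J_s')=0\qquad(l\ne s).
\end{equation}
Apply Lemma~\ref{lem:normal} to $A_l=\Phi(I_r\otimes J_l)$, $l=1,\dots,4$.
By normality and \eqref{eq:rho},
\[
\|N_l\|=\rho\big(\Phi(I_r\otimes J_l')\big)\le\mu(M).
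\]
Let $W\in\bD_d$ be destabilizing.
Expand $W=\sum_lY_l\otimes I_r\otimes J_l'$ and put $K=\sum_lY_l\otimes J_l'$, so that $\|K\|=\|W\|$.
By \eqref{eq:quat},
\[
\sum_lY_l^\h Y_l=\frac12\sum_{b=1}^2(I_d\otimes e_b)^\h K^\h K(I_d\otimes e_b)\preceq\|W\|^2I_d.
\]
The matrix $\Phi_d(W)=\sum_lY_l\otimes A_l'$ has eigenvalue $1$, and hence so does $\sum_lY_l\otimes N_l$.
The latter is the product of the block row with entries $I_d\otimes N_l$ and the block column with entries $Y_l\otimes I_2$.
Therefore
\[
1\le\Big\|\sum_lN_lN_l^\h\Big\|^{1/2}\Big\|\sum_lY_l^\h Y_l\Big\|^{1/2}\le2\mu(M)\|W\|.
\]
Lemma~\ref{lem:lift} now gives $\bar\mu(M)\le2\mu(M)$.

\smallskip
$(ii)$ \emph{Equality.}
We realize the transpose map, whose behavior under lifting is classical \cite{tomiyama}.
Let $U$ stack the $2\times2$ matrices $E_{11},E_{12},E_{21},E_{22}$, and let $V$ stack their transposes in the same order.
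Append $r-4$ zero blocks to each.
Then $M=UV^\h$ has rank two, and
\[
\Phi(I_r\otimes\Delta_1)=\sum_{a,b}E_{ab}\Delta_1E_{ab}=\Delta_1^\T.
\]
Hence $\mu(M)=1$.
The matrix $W=\frac12\sum_{a,b}E_{ab}\otimes I_r\otimes E_{ba}$ has norm $\frac12$.
Its image $\Phi_2(W)=\frac12\sum_{a,b}E_{ab}\otimes E_{ab}$ fixes $e_1\otimes e_1+e_2\otimes e_2$, so $\bar\mu(M)\ge2$.
\end{proof}

We finally turn from the $D$-scale bound to exact formulas.
A subset of a real affine space is \emph{semidefinite representable} if it has the form
\[
\{x:\mathcal L(x,t)\succeq0\text{ for some }t\in\R^N\},
\]
where $\mathcal L$ is a real-affine map into the Hermitian matrices of some finite size.
The matrices $Z_i$ in \eqref{eq:rankone} are linear in $M$, and the nuclear norm has a semidefinite representable epigraph.
Thus $\{\mu\le1\}$ is semidefinite representable on every affine family of rank-one matrices.
This fails at rank two, even where $\mu$ is convex.

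We use two published results.
\begin{enumerate}
\item[(a)] The set $\mathrm{Sep}=\operatorname{conv}\{xx^\h\otimes yy^\h:x\in\C^4,\ y\in\C^2,\ \|x\|=\|y\|=1\}$ is not semidefinite representable \cite{fawzi}.
\item[(b)] Affine preimages, affine slices and dual cones of semidefinite representable sets are semidefinite representable \cite{netzer}.
\end{enumerate}

\begin{theorem}\label{thm:sdp}
Let $\bD=\{\diag(I_8\otimes\Delta_1,\delta I_2):\Delta_1\in\C^{4\times4},\ \delta\in\C\}$.
There is a real affine space $\mathcal M\subset\C^{34\times34}$ of rank-two matrices such that $\mu$ is convex on $\mathcal M$, but $\{M\in\mathcal M:\mu(M)\le1\}$ is not semidefinite representable.
\end{theorem}
\begin{proof}
Let $\mathcal H$ be the real vector space of linear maps $\Psi:\C^{4\times4}\to\C^{2\times2}$ with $\Psi(X^\h)=\Psi(X)^\h$.
For $l\le4$ and $b\le2$, define $U_{lb},V_{lb}\in\C^{4\times2}$ by
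\[
U_{lb}=e_le_b^\T,\qquad V_{lb}^\h=\sum_{s=1}^4\Psi(E_{sl})e_be_s^\T.
\]
Let $U$ stack the eight matrices $U_{lb}$, followed by $I_2$.
Let $V$ stack the $V_{lb}$ in the same order, followed by $I_2-\Psi(I_4)$.
Since $U$ is fixed, $M_\Psi=UV^\h$ is affine in $\Psi$.
Put $\mathcal M=\{M_\Psi:\Psi\in\mathcal H\}$.
Multiplying out gives
\begin{equation}\label{eq:unital}
\Phi\big(\diag(I_8\otimes\Delta_1,\delta I_2)\big)=\Psi(\Delta_1)+\delta\,(I_2-\Psi(I_4)).
\end{equation}
In particular, $\Phi(\Delta^\h)=\Phi(\Delta)^\h$ on $\bD$, and $V^\h U=\Phi(I)=I_2$.
The second identity shows that $M_\Psi$ has rank two.

We claim that
\begin{equation}\label{eq:herm}
\mu(M_\Psi)=\max\{\psi^\h\Phi(\Delta)\psi:\Delta=\Delta^\h\in\bD,\ \|\Delta\|\le1,\ \|\psi\|=1\}.
\end{equation}
The right side is at most $\mu(M_\Psi)$ by \eqref{eq:rho}, because $\Phi(\Delta)$ is Hermitian.
Conversely, take a maximizer $\Delta$ in \eqref{eq:rho} and adjust its phase so that $\Phi(\Delta)\psi=\mu(M_\Psi)\psi$ for a unit vector $\psi$.
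Then $\psi$ and $(\Delta+\Delta^\h)/2$ attain the value $\mu(M_\Psi)$.
This proves \eqref{eq:herm}.
As a maximum of affine functions of $\Psi$, the SSV is convex on $\mathcal M$.

By \eqref{eq:herm}, $\mu(M_\Psi)\le1$ holds exactly when $\Phi(I-\Delta)\succeq0$ for all Hermitian contractions $\Delta\in\bD$.
Equivalently, $\Phi$ maps the positive semidefinite elements of $\bD$ to positive semidefinite matrices.
Let $\mathcal P\subset\mathcal H$ be the cone of maps that preserve positive semidefiniteness.
By \eqref{eq:unital},
\[
\mathcal C:=\{\Psi\in\mathcal H:\mu(M_\Psi)\le1\}=\{\Psi\in\mathcal P:\Psi(I_4)\preceq I_2\}.
\]

The pairing $\langle\Psi,X\otimes Y\rangle=\Tr(\Psi(X)Y)$ identifies the dual of $\mathcal H$ with the Hermitian $8\times8$ matrices.
A map lies in $\mathcal P$ exactly when it pairs nonnegatively with $\mathrm{Sep}$.
The cone generated by $\mathrm{Sep}$ is closed and convex, so it is the dual cone of $\mathcal P$.
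It is also the dual cone of $\mathcal C$, because $\mathcal C$ generates $\mathcal P$.
Its trace-one slice is $\mathrm{Sep}$.
If $\{M\in\mathcal M:\mu(M)\le1\}$ were semidefinite representable, then by (b) so would be $\mathcal C$, and hence $\mathrm{Sep}$.
This contradicts (a).
\end{proof}

\section{Results}\label{sec:results}

In this section we apply the preceding lemmas to three further cases and collect the resulting constants.

\subsection{Examples}

\paragraph{The flow structure.}
The channel flow model in \cite{msh} has one large block repeated three times.
For a single block $I_r\otimes\Delta_1$ of any size and $\operatorname{rank}M\le2$, we have
\begin{equation}\label{eq:flow}
\bar\mu(M)\le\sqrt{2r}\,\mu(M).
\end{equation}
For $r=3$ this improves the constant $3$ to $\sqrt6$, independently of the spatial resolution.

To prove \eqref{eq:flow}, let $W\in\bD_2$ satisfy $(I_2\otimes M)Wy=y\neq0$, and let $K$ be its block in \eqref{eq:reshape}.
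Multiply $K$ on the right by the orthogonal projector onto the range of $L_1(y)$.
This preserves $Wy$ and does not increase the norm, so we may assume $\operatorname{rank}K\le r$.
Expand $K=\sum_{l=1}^4J_l\otimes X_l$ and apply Lemma~\ref{lem:normal} to $A_l=\Phi(I_r\otimes X_l)$.
Then $\sum_lJ_l'\otimes N_l$ has eigenvalue $1$.
By \eqref{eq:quat}, $\sum_l\|X_l'\|_F^2=\frac12\|K\|_F^2\le\frac r2\|W\|^2$.
Therefore
\[
1\le\sum_{l=1}^4\|N_l\|\le\mu(M)\sum_{l=1}^4\|X_l'\|\le\sqrt{2r}\,\mu(M)\|W\|.
\]
Lemmas~\ref{lem:lift} and~\ref{lem:compress} give \eqref{eq:flow}.

\paragraph{Repeated scalars.}
No constant below $2$ is valid even if all blocks are scalars repeated twice.
Take $M$ from \eqref{eq:sphere} with $\bD=\{\diag(\delta_iI_2)\}$.
As in Remark~\ref{rem:span}, $\bar\mu(M)=1$ whenever the $x_i$ form a union of orthonormal bases.
Here $\Phi(\Delta)=P(z)$ with $z=\frac1n\sum_i\delta_ix_i$.
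The phase argument in the proof of Theorem~\ref{thm:three} gives
\[
\mu(M)\le\max_{|\delta_i|\le1}\|\re z\|=\max_{y\in\R^3,\ \|y\|=1}\frac1n\sum_i|x_i^\T y|.
\]
Draw the bases independently and uniformly.
For each $y$, the average tends almost surely to the spherical mean $1/2$.
The averages are $1$-Lipschitz in $y$, so the convergence is almost surely uniform.
This spherical average is familiar from the matrix cube problem \cite{bental}.

\paragraph{Rank three.}
The rank assumption in Theorems~\ref{thm:three} and~\ref{thm:two} cannot be relaxed.
The following is a classical space of nilpotent matrices \cite{mathes}, written in SSV form; see \cite{boudi} for its role in the theory of elementary operators of length three.
Let
\[
F=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad
G=\begin{bmatrix}0&0&0\\1&0&0\\0&-1&0\end{bmatrix},\qquad
U_j=\begin{bmatrix}e_j^\T F\\ e_j^\T G\end{bmatrix},\qquad
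V_j=\begin{bmatrix}e_j^\T\\ 0\end{bmatrix}.
\]
Stack the $U_j$ and the $V_j$, $j=1,2,3$, into $U,V\in\R^{6\times3}$.
Then $M=UV^\h$ has rank three.
For the structure $I_3\otimes\Delta_1$ with $\Delta_1=[\delta_{ab}]\in\C^{2\times2}$, we get $\Phi(I_3\otimes\Delta_1)=\delta_{11}F+\delta_{12}G$.
Its characteristic polynomial is $\lambda^3$, so $\mu(M)=0$.
On the other hand,
\[
W=E_{12}\otimes I_3\otimes E_{11}+E_{21}\otimes I_3\otimes E_{12}
\]
has norm one, and $\Phi_2(W)=E_{12}\otimes F+E_{21}\otimes G$ fixes $e_1\otimes e_1+e_2\otimes e_2$.
Hence $\bar\mu(M)\ge1$.
Padding with zeros gives the same conclusion for every $r\ge3$.

\subsection{Discussion}

Table~\ref{tab:constants} summarizes the worst cases.
At rank two, the convex bound also provides the guaranteed lower bound $\mu\ge\bar\mu/3$, and \eqref{eq:delta} supplies a perturbation that certifies it.
When a flow operator is truncated to its two leading singular modes, these bounds apply to the truncated matrix.
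They say nothing about the truncation error.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
Class of structures & rank one & rank two & rank three\\
\hline
All complex linear subspaces & $1$ & $3$ & $\infty$\\
All block structures \eqref{eq:blocks} & $1$ & in $[2,3]$ & $\infty$\\
One $2\times2$ block, $r\ge4$ & $1$ & $2$ & $\infty$\\
\hline
\end{tabular}
\caption{The least $c$ such that $\hat\mu\le c\,\mu$ throughout the class. In the last two rows $\hat\mu=\bar\mu$. The rank-one and rank-three columns follow from known arguments and examples.}
\label{tab:constants}
\end{table}

\section{Conclusion}

The exact rank-one solution for repeated complex full-blocks does not extend to an exact semidefinite representation at rank two.
What survives is an approximation: the $D$-scale bound is within a factor of three of the SSV for every such structure, and two is the largest rank with a finite factor.
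The constant $3$ is optimal for the lifted bound over all complex linear structures, and $2$ is optimal for one $2\times2$ block repeated at least four times.
Whether $2$ suffices for all repeated full-block structures remains open.
By Remark~\ref{rem:span}, linear combinations of the blocks of an arbitrary optimal lifted perturbation cannot prove this.

\end{document}
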